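# Sharp Overlap Gap Thresholds in the Square Wave Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The square wave perceptron is a binary perceptron whose activation changes sign at every multiple of $\delta$. Benedetti et al. derived an annealed upper bound on its $m$-overlap-gap threshold. The bound tends to $1/m$ as $\delta\to0$, and their replica-symmetric computation has the same limit. We determine the true thresholds to leading order, in both the storage and the teacher-student settings, and find that they are smaller for every $m\ge2$.

For pairs of solutions the threshold tends to $\log2/(1+\log2)$. For triples it already vanishes. It equals $(c_m+o(1))\,\delta^2\log(1/\delta)$, uniformly over $3\le m\le\infty$, with explicit constants $c_m$. All the lower bounds, and the upper bounds for $m\geq3$, hold simultaneously for every labeling of the patterns.

We also prove that $1/m$ is the exact limit for the ensemble version of the property. The single-instance and ensemble thresholds therefore differ for each fixed $m$.

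## 1 Introduction

A binary perceptron with weights $w\in\{\pm1\}^N$ and activation $\varphi$ gives a pattern $x\in\mathbb R^N$ the label $\varphi(w\cdot x/\sqrt N)$. We take $P=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns $x^\mu$, and call $w$ a *solution* for the labels $y\in\{\pm1\}^P$ if

$$
\varphi_\delta\Big(\frac{w\cdot x^\mu}{\sqrt N}\Big)=y^\mu\quad\text{for all }\mu\in[P],\qquad \varphi_\delta(h)=-\operatorname{sgn}\sin(\pi h/\delta).
$$

This is the square wave perceptron (SWP) of [1]. Two laws for the labels are standard:

- *storage*: $y$ is uniform and independent of the patterns;
- *teacher-student*: $y$ is produced by an independent uniform teacher $w^*\in\{\pm1\}^N$.

The $m$-overlap-gap property ($m$-OGP) says that, for some window of overlaps, no $m$ solutions ("clones") have all their mutual overlaps in the window. Properties of this type underlie many hardness results for stable algorithms [4].

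The main finding of [1] is that the density $\alpha_{\rm OGP}(m,\delta)$ at which a gap opens is at most $1/m+o(1)$ as $\delta\to0$. The perturbative correction computed there is of order $\delta^2\log^2(1/\delta)$, and no lower bound is given. The same authors later studied gaps in the space of collisions, by annealed and replica computations for the SWP [2] and rigorously for a randomized nonperiodic activation [3].

More is known for the symmetric binary perceptron with margin $\kappa$. Moment bounds for pairs of solutions appear in [6]. Gamarnik, Kızıldağ, Perkins and Xu [5] proved a large-$m$ gap at density $O(\kappa^2\log(1/\kappa))$. Barbier, El Alaoui, Krzakala and Zdeborová [7] studied the local entropy at that scale, and our constant $c_\infty$ is a periodic counterpart of their energetic threshold. Malatesta and Perrupato [8] recently gave replica predictions for the quenched thresholds of that model. In another direction, Huang, Sellke and Sun [9] characterized the reach of Lipschitz algorithms in general perceptrons through the branching OGP, which is a different property from the one studied here.

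We prove that, as $\delta\to0$,

$$
\alpha_{\rm OGP}(2,\delta)\to\frac{\log2}{1+\log2},\qquad
\alpha_{\rm OGP}(m,\delta)\sim c_m\,\delta^2\log\frac1\delta\quad(3\le m\le\infty).
$$

The annealed value $1/m$ fails for a simple reason. Modulo the period, the fields that the clones produce on one pattern must lie in a common half circle. This condition involves only the *differences* of the clones. Nearby clones have sparse differences, so the $2^N$ choices of their common part cannot help to satisfy it.

Most of the work is in the matching lower bounds, which need tuples of solutions at every overlap. The proofs adapt several known ideas:

- Subag's use of many nearly orthogonal replicas to strengthen concentration [10];
- the correction of approximate solutions on reserved coordinates, as in [11], done here by partial coloring [12];
- the weighted second moment method [13];
- the bucket structure of sparse superposition codes [14], with a truncation in the spirit of [15, 16];
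- Gallager's fractional union bound [17].

Section 2 states the main theorem and three existence lemmas. Section 3 treats the storage problem and Section 4 the teacher-student problem. The lemmas are proved in the appendices. Our existence proofs are not algorithmic, and we do not address the recovery threshold of message passing studied in [1].

## 2 The Overlap Gap Property and its Thresholds

Let $\mathcal S_m(q,\epsilon)$ be the set of $m$-tuples of solutions with $q<w^a\cdot w^b/N<q+\epsilon$ for all $a\ne b$. The $m$-OGP holds if $\Pr[\mathcal S_m(q,\epsilon)\neq\emptyset]\to0$ for some $0\le q<q+\epsilon\le1$. This is the definition of [1], with the range of the window made explicit to exclude windows that are empty for trivial reasons.

The property persists when $\alpha$ or $m$ increases. Let $\alpha_{\rm OGP}(m,\delta)$ be the infimum of the densities at which it holds, and set $\alpha_{\rm OGP}(\infty,\delta)=\inf_m\alpha_{\rm OGP}(m,\delta)$. Throughout, "w.h.p." refers to $N\to\infty$ with all other parameters fixed.

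Write $\|h\|$ for the distance from $h\in\mathbb R$ to $2\mathbb Z$. With $Z,Z_1,Z_2,\dots$ independent standard Gaussians, define

$$
p(s)=\Pr\big[\|sZ\|<\tfrac12\big],\qquad
R_m(s)=\Pr\big[\exists t:\ \max_{a\le m}\|sZ_a-t\|<\tfrac12\big],
$$

$$
c_m=\inf_{s>0}\frac{m\,s^2}{2\log(1/R_m(s))}\quad(m\geq3),\qquad
c_\infty=\inf_{s>0}\frac{s^2}{2\log(1/p(s))}.
$$

Note that $R_m(s)<1$ for $m\ge3$, since three points need not lie in a half circle.

**Theorem 1.** *In both the storage and the teacher-student settings, as $\delta\to0$:*

1. $\alpha_{\rm OGP}(2,\delta)\to\alpha_2:=\log2/(1+\log2)$;
2. $\alpha_{\rm OGP}(m,\delta)=(c_m+o(1))\,\delta^2\log(1/\delta)$, *uniformly over $3\le m\le\infty$.*

*Moreover, $c_m\geq c_\infty\ge1/16$ and $c_m\to c_\infty$ as $m\to\infty$.*

Numerically, $\alpha_2\approx0.409$, $c_3\approx1.64$ and $c_\infty\approx0.33$. No proof relies on these approximations.

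### 2.1 Fields on the Circle

Let $X$ be the matrix with rows $x^\mu$, and put

$$
G=\frac{X}{\delta\sqrt N},\qquad \ell=\log\frac1\delta,\qquad s=\frac{\sqrt{1-q}}{\delta}.
$$

Integrals over the circle $\mathbb T=\mathbb R/2\mathbb Z$ use the uniform probability measure. For a vector $h$, let $\|h\|=\max_\mu\|h_\mu\|$. Then $w$ is a solution exactly when

$$
\|Gw+y/2\|<\tfrac12. \tag{1}
$$

Ordinary norms are written $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$, $|\cdot|_{\rm F}$ and $|\cdot|_{\rm op}$. A vector in $\{\pm1\}^I$ is extended by zero outside $I\subseteq[N]$. We use three standard facts.

**(G1)** Let $\theta(\sigma^2)=2\sum_{j\ge1}e^{-\pi^2j^2\sigma^2/2}$, and suppose $\theta<1$. A Gaussian vector in $\mathbb R^r$ with covariance $\succeq\sigma^2\mathrm{Id}$ has, modulo 2, a density between $(1-\theta)^r$ and $(1+\theta)^r$. This follows from the Fourier series of the wrapped Gaussian and convolution.

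**(G2)** The density of $\|\sigma Z\|$ is nonincreasing on $[0,1]$, by Jacobi's triple product. Hence $\Pr[\|\sigma Z\|\le b]\ge b$ for $b\in[0,1]$. Also, among arcs of a given length, the centered one has the largest probability.

**(G3)** Let $h,h'\in\mathbb R^r$ be centered and jointly Gaussian, each with covariance $\sigma^2\mathrm{Id}$, and with cross-covariance $\sigma^2\operatorname{diag}(\rho_a)$. If $\mathbb Ef(h)=1$ and $\mathbb E[hf(h)]=0$, the Hermite expansion gives

$$
\mathbb E f(h)f(h')\le1+\max_a\rho_a^2\cdot\operatorname{Var}f(h).
$$

### 2.2 Existence of Clones

The first lemma lets one or two large blocks of weights reach any target that their entropy permits.

**Lemma 1 (covering).** *Fix $\beta>0$ and let $\delta$ be small. Let $P\le N$ and $r\in\{1,2\}$, and let $I_1,\dots,I_r\subseteq[N]$ be disjoint. Let $F\geq0$ be a function on $(\mathbb T^P)^r$ with $\frac12\le\int F\le1$. For $S\subseteq[r]$, let $F_S$ be obtained by integrating out the arguments outside $S$. Suppose that*

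$$
\sup F_S\le e^{-\beta N}\prod_{i\in S}2^{|I_i|}\qquad\text{for all }S\neq\emptyset. \tag{2}
$$

*Then the following holds w.h.p., uniformly in $F$. For every $t\in(\mathbb T^P)^r$ there are $v_i\in\{\pm1\}^{I_i}$ such that $(Gv_i-t_i)_{i\le r}$ is within $\delta^4$, in every coordinate, of a point where $F>0$.*

**Lemma 2 (dense clones).** *Let $|I|=\lfloor dN\rfloor$ with $0<d\le1$.*

*(a) Fix $c>0$ and $0<\kappa\le\frac14$. Let $\delta<\delta_0(c,\kappa)$, $\alpha=c\delta^2\ell$ and $d\ge\delta$. For all $m$ and $\epsilon>0$, w.h.p. every $t\in\mathbb T^P$ admits $v^1,\dots,v^m\in\{\pm1\}^I$ with $\|Gv^a-t\|\le\kappa$ and $|v^a\cdot v^b|\le\epsilon N$ for $a\neq b$.*

*(b) Let $\alpha\le1$ and let $\delta$ be below an absolute constant. Then w.h.p. some $v\in\{\pm1\}^I$ has $\|2Gv\|\le1-\delta^3$.*

For $0<\kappa\le\frac1{20}$, define $p_\kappa$ and $R_{m,\kappa}$ like $p$ and $R_m$, with "$\le\frac12-3\kappa$" in place of "$<\frac12$". By (G2), $p_\kappa\ge\frac13$ and $R_{m,\kappa}\ge3^{-m}$.

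Let $I_0=\{1,\dots,\lfloor N/2\rfloor\}$. We say that *$(m,q,\kappa)$-frames exist* if, for each $\epsilon>0$, w.h.p. there are $z^1,\dots,z^m\in\{\pm1\}^{I_0}$ and $t\in\mathbb T^P$ with

$$
\|Gz^a-t\|\le\tfrac12-2\kappa,\qquad
\Big|1-\frac{|z^a-z^b|_2^2}{2N}-q\Big|\le\epsilon\quad(a\ne b). \tag{3}
$$

**Lemma 3 (sparse clones).** *Fix $c>0$, $0<\kappa\le\frac1{20}$ and $0<\eta\le\frac1{10}$, and let $\alpha=c\delta^2\ell$.*

*(a) For small $\delta$, $(m,q,\kappa)$-frames exist for every $m$ whenever $0<1-q<\delta$ and*

$$
\alpha\log\frac1{p_\kappa(s)}\le(1-4\eta)\,\frac{1-q}4\log\frac1{1-q}. \tag{4}
$$

*(b) Fix also $m\geq3$ and $0<s_0<s_1$. For small $\delta$, $(m,q,\kappa)$-frames exist whenever $s\in[s_0,s_1]$ and*

$$
\alpha\log\frac1{R_{m,\kappa}(s)}\le(1-4\eta)\,m\,\frac{1-q}4\log\frac1{1-q}. \tag{5}
$$

## 3 The Storage Problem

### 3.1 Satisfiability Threshold

In [1] it is argued that the capacity for random labels tends to 1. Lemma 1 proves this for all labelings at once.

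**Theorem 2.** *Fix $\alpha<1$. For small $\delta$, w.h.p. every $y\in\{\pm1\}^P$ has a solution.*

*Proof.* Choose $\kappa>0$ with $-\alpha\log(\frac12-\kappa)<\log2$. Apply Lemma 1 with $r=1$, $I_1=[N]$, $t=-y/2$, and $F$ the uniform density on $\{\|h\|\le\frac12-\kappa\}$. Then use (1). ∎

### 3.2 Overlap Gap

Call the model *$m$-gapless* if, for all $q\in(0,1)$ and $\epsilon>0$, w.h.p. every labeling has $m$ solutions with all mutual overlaps within $\epsilon$ of $q$. This excludes the $m$-OGP under any law of the labels.

#### 3.2.1 Three or More Clones

**Proposition 1.** *Let $m\ge3$, $\delta>0$ and $q\in[0,1)$, and suppose that $\gamma:=m(1-q)/4\le1$. If*

$$
\alpha>\frac{\gamma\log(2^me/\gamma)}{\log(1/R_m(s))}, \tag{6}
$$

*then there is $\epsilon>0$ such that w.h.p. $\mathcal S_m(q,\epsilon)$ is empty for every labeling.*

*Proof.* Take a tuple with all overlaps in $(q,q+\epsilon)$, and let $U$ be the set of coordinates on which its members do not all agree. Each coordinate of $U$ separates at least $m-1$ pairs, so

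$$
(m-1)|U|\le\binom m2\frac{(1-q)N}2,\qquad\text{that is,}\qquad|U|\le\gamma N .
$$

The difference array $D=(w^a-w^1)_{2\le a\le m}$ is determined by $U$ and the restriction of the tuple to $U$. The number of possible arrays is therefore at most

$$
\sum_{j\le\gamma N}\binom Nj2^{mj}\le(2^me/\gamma)^{\gamma N}. \tag{7}
$$

If the tuple solves some labeling, then for each $\mu$ the points $(G(w^a-w^1))_\mu$, $a\in[m]$, lie in an open half circle. This event depends only on $GD$.

For fixed $D$, the rows of $GD$ are independent centered Gaussian vectors. As $\epsilon\to0$, their covariance converges, uniformly in $D$ and $N$, to the nonsingular covariance of $(s(Z_a-Z_1))_{2\le a\le m}$. Their laws then converge in total variation, so the event has probability at most $(R_m(s)+o_\epsilon(1))^P$. A union bound using (6) and (7) finishes the proof. ∎

**Proposition 2.** *Let $\alpha=c\delta^2\ell$. If $3\le m<\infty$ and $0<c<c_m$, the model is $m$-gapless for small $\delta$. If $0<c<c_\infty$, there is $\delta_0(c)$ below which it is $m$-gapless for every $m$.*

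*Proof.* First suppose $1-q\ge\delta$. Take $|I|=\lfloor(1-q)N\rfloor$ and let $u$ be the all-ones vector on $I^c$. Apply Lemma 2(a) with $\kappa=\frac14$ and $t=-y/2-Gu$. The vectors $u+v^a$ are solutions, and their overlaps are arbitrarily close to $q$.

Now suppose $1-q<\delta$. It suffices to show that frames exist, for some $\kappa$ independent of $q$ and $\delta$. Indeed, take $z^a$ and $t$ as in (3). For each $y$, Lemma 2(a) provides $u\in\{\pm1\}^{I_0^c}$ with $\|Gu+t+y/2\|\le\kappa$. The vectors $z^a+u$ then satisfy (1) and have the required overlaps.

The ratio $s^{-2}\log(1/p_{1/20}(s))$ tends to zero both as $s\to0$ and as $s\to\infty$. Choose $s_0<s_1$ so that it is at most $1/(8c)$ outside $[s_0,s_1]$. Since $\log\frac1{1-q}\geq\ell$, condition (4) holds for such $s$, for all allowed $\kappa$ and $\eta$.

On $[s_0,s_1]$ we have $\log\frac1{1-q}=2\ell+O(1)$. By Dini's theorem, $R_{m,\kappa}\to R_m$ uniformly on this interval as $\kappa\to0$. If $c<c_m$, we can thus fix $\kappa$ and $\eta$ with

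$$
c\log(1/R_{m,\kappa}(s))\le(1-5\eta)\,ms^2/2\qquad\text{on }[s_0,s_1].
$$

This gives (5) for small $\delta$. If $c<c_\infty$, the same argument applied to $p_\kappa$ gives (4), and none of the choices depends on $m$. Lemma 3 supplies the frames in all cases. ∎

*Proof of Theorem 1(2).* For fixed $m$ and $s$, the right side of (6) is

$$
\Big(\frac{ms^2}{2\log(1/R_m(s))}+o(1)\Big)\delta^2\ell .
$$

Together with Proposition 2, this settles each finite $m$.

Next, (G2) and a $\kappa$-net of possible centers give

$$
p(s)^m\le R_m(s)\le\lceil1/\kappa\rceil\,\Pr\big[\|sZ\|<\tfrac12+\kappa\big]^m .
$$

Hence $c_m\ge c_\infty$ and $R_m(s)^{1/m}\to p(s)$, so $c_m\to c_\infty$. Since $p\ge\frac12$, Chebyshev's inequality gives $\log(1/p)\le2(1-p)\le8s^2$, and thus $c_\infty\geq1/16$.

Finally, fix $m_0\geq 3$. For all $m_0\le m\le\infty$, monotonicity and Proposition 2 give

$$
c_\infty-o(1)\le\frac{\alpha_{\rm OGP}(m,\delta)}{\delta^2\ell}\le c_{m_0}+o(1),
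$$

with errors independent of $m$. Taking $m_0$ large proves the uniformity and the case $m=\infty$. ∎

#### 3.2.2 Two Clones

Write a pair as $u+v$ and $u-v$, where $u$ and $v$ are sign vectors on complementary supports. Put $T_\mu=\|2(Gv)_\mu\|$. Both vectors are solutions exactly when, for every $\mu$,

$$
(Gu+y/2)_\mu\in A_\mu:=\{h\in\mathbb T:\ \|h\pm(Gv)_\mu\|<\tfrac12\text{ for both signs}\}. \tag{8}
$$

The set $A_\mu$ is an arc of length $1-T_\mu$, so its measure is $(1-T_\mu)/2$. For uniform $T_\mu$, the typical cost of one constraint is $\int_0^1\log\frac2{1-t}\,dt=1+\log2$. This is the origin of $\alpha_2$.

**Proposition 3.** *For $\alpha>\alpha_2$ there are $d,b>0$, independent of $\delta$, such that in the storage setting*

$$
\Pr[\mathcal S_2(1-2d,d)\ne\emptyset]\le e^{-bN}
$$

*for small $\delta$ and large $N$.*

*Proof.* Let $d\le\frac13$ and $\theta=\theta(2d/\delta^2)$. In this window the support of $v$ has between $dN/2$ and $dN$ elements, so there are at most $(2e/d)^{dN}$ choices of $v$.

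Fix one, and condition on $Gv$ and $y$. The vectors $Gu$ are independent of both. By (G1), for any $\lambda\in(0,1)$, the conditional probability that some $u$ satisfies (8) is at most

$$
\min\Big\{1,\ 2^N\prod_\mu\frac{(1+\theta)(1-T_\mu)}2\Big\}
\le2^{\lambda N}\prod_\mu\Big(\frac{(1+\theta)(1-T_\mu)}2\Big)^{\lambda}.
$$

Also by (G1), $\mathbb E(1-T_\mu)^\lambda\le(1+\theta)/(1+\lambda)$. Therefore

$$
\Pr[\mathcal S_2(1-2d,d)\ne\emptyset]\le(2e/d)^{dN}\,2^{\lambda N}\Big(\frac{(1+\theta)^2}{2^\lambda(1+\lambda)}\Big)^{P}. \tag{9}
$$

Since $\alpha>\alpha_2$, the quantity $\lambda\log2-\alpha(\lambda\log2+\log(1+\lambda))$ is negative for small $\lambda$. Fix such a $\lambda$, then take $d$ small, and then $\delta$ small. ∎

**Proposition 4.** *For $0<\alpha<\alpha_2$ and small $\delta$, the model is 2-gapless.*

*Proof.* Choose $\eta>0$ and $d_0\in(0,\frac12)$ such that

$$
\alpha(1+\log2+2\eta)<(1-d_0)\log2,\qquad d_0\log2<\alpha\big(\eta-\log(1+\eta)\big). \tag{10}
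$$

Let $d=(1-q)/2\in(0,\frac12)$, and fix a set $I$ of size $\lfloor dN\rfloor$ to carry $v$.

*Case $d\le d_0$.* For fixed $v$, the variables $-\log(1-T_\mu)$ are independent. By (G2), each is stochastically dominated by a standard exponential. Chernoff's bound gives

$$
\Pr\Big[\sum_\mu\log\frac1{1-T_\mu}>(1+\eta)P\Big]\le e^{-P(\eta-\log(1+\eta))}.
$$

By (10), w.h.p. the sum is at most $(1+\eta)P$ for all $v\in\{\pm1\}^I$. By Lemma 2(b), one of these vectors also has $1-T_\mu\ge\delta^3$ for all $\mu$. Condition on the columns in $I$ and fix such a $v$.

Shorten each arc $A_\mu$ by $2\delta^4$ at both ends, and let $F$ be the uniform density on the product of the shortened arcs. For small $\delta$,

$$
\sup F\le\prod_\mu\frac2{(1-T_\mu)(1-4\delta)}\le e^{P(1+\log2+2\eta)}.
$$

By (10), Lemma 1 applies to the block $I^c$. With $t=-y/2$, it gives for every $y$ a vector $u$ satisfying (8).

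*Case $d>d_0$.* Here $u$ and $v$ are chosen jointly. On $\mathbb T^2$ define

$$
f(h_1,h_2)=\frac{2}{1-\|2h_2\|}\,\mathbf 1\{\|h_1+h_2\|<\tfrac12,\ \|h_1-h_2\|<\tfrac12\}.
$$

Its second marginal is $f_2\equiv1$, so $f$ is a probability density and $\int f\log f=1+\log2$. Its first marginal is

$$
f_1(h_1)=\int_0^{1-\|2h_1\|}\frac{dt}{1-t}=\log\frac1{\|2h_1\|},\qquad\text{so that}\qquad\int f_1^2=2 .
$$

Let $f^\kappa$ be $f$ conditioned on $\|h_1\pm h_2\|\le\frac12-\kappa$ for both signs. It is bounded. As $\kappa\to0$ we have $f^\kappa\le(1+o(1))f$ and

$$
\int f^\kappa\log f^\kappa\to1+\log2,\qquad
\int f_1^\kappa\log f^\kappa_1\le\log\int (f_1^\kappa)^2\le\log2+o(1),\qquad f_2^\kappa\le1+o(1).
$$

Since $\alpha<\alpha_2<\frac12$, there is $\omega>0$ with

$$
\alpha(1+\log2+\omega)<\log2,\qquad\alpha(\log2+\omega)<\tfrac12\log2,\qquad\alpha\omega<d_0\log2. \tag{11}
$$

Fix $\kappa$ small in terms of $\omega$. Let $F$ be the restriction of $(f^\kappa)^{\otimes P}$ to the set where

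$$
(f^\kappa)^{\otimes P}\le e^{P(1+\log2+\omega)}\quad\text{and}\quad(f_1^\kappa)^{\otimes P}\le e^{P(\log2+\omega)}.
$$

The law of large numbers gives $\int F\to1$. The two displayed bounds hold for $F$ and $F_{\{1\}}$ respectively, and $F_{\{2\}}\le e^{P\omega}$.

By (11), condition (2) holds for $I_1=I^c$ and $I_2=I$, with $\beta$ independent of $d$. Lemma 1 with $t=(-y/2,0)$ gives $u,v$ with

$$
\|G(u\pm v)+y/2\|\le\tfrac12-\kappa+2\delta^4<\tfrac12. \qquad ∎
$$

Propositions 3 and 4 prove Theorem 1(1) in the storage setting.

#### 3.2.3 What the Annealed and RS Estimates Miss

Suppose that two tuples $(w^a)$ and $(\tilde w^a)$ share their differences. Their cross-overlaps $Q_{ab}=w^a\cdot\tilde w^b/N$ then satisfy $Q_{11}+Q_{22}-Q_{12}-Q_{21}=2(1-q)$. The replica-symmetric (RS) ansatz of [1] takes all $Q_{ab}$ equal, so it cannot represent such pairs of tuples.

The same effect occurs for *collisions*, which are pairs that produce equal but unprescribed labels. The arc in (8) is then replaced by two arcs, and (9) holds without the factor $2^{\lambda}$ in the denominator. For any $\alpha>\log2$, there is thus a fixed window of overlaps near 1 that w.h.p. contains no collision when $\delta$ is small. In [2] the annealed collision threshold, whose limit as $\delta\to0$ is at least 1, was conjectured to be exact. That conjecture fails in this window.

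### 3.3 Clones in Different Instances

Obstructions to stable algorithms use an ensemble form of the OGP. Following the setup of [1, Appendix B], take pattern matrices $X^1,\dots,X^m$ whose corresponding entries have pairwise correlation $\rho$, with common random labels. Clone $a$ must solve instance $a$.

Let $\alpha_{\rm e}(m,\delta)$ be the infimum of the densities at which a single window is w.h.p. empty for each $\rho\in[0,1]$. Set $\alpha_{\rm e}(\infty,\delta)=\inf_m\alpha_{\rm e}(m,\delta)$.

**Theorem 3.** *As $\delta\to0$, we have $\alpha_{\rm e}(m,\delta)\to1/m$ for each fixed $m\geq2$, and $\alpha_{\rm e}(\infty,\delta)=(c_\infty+o(1))\,\delta^2\ell$.*

*Proof.* *Lower bounds.* Taking $\rho=1$ shows $\alpha_{\rm e}\ge\alpha_{\rm OGP}$, which handles $m=\infty$.

For fixed $m$ and $\alpha<1/m$, take $\rho=0$. Fix sign vectors $z^1,\dots,z^m$ with overlaps in the given window; suitably biased independent signs provide them. Stacking the matrices $X^a\operatorname{diag}(z^a)$ gives a standard Gaussian $mP\times N$ matrix. By Theorem 2, w.h.p. some $w$ satisfies all $mP$ constraints. The vectors $\operatorname{diag}(z^a)w$ are the required clones.

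*Upper bounds.* These are annealed estimates, as in [1]. At overlap exactly $q$, the $m$ rescaled fields in one row have covariance $\succeq s^2\mathrm{Id}$. By (G2), they satisfy their constraints with probability at most $p(s)^m$. In a window of width $\epsilon$ the bound becomes $p(s)^m+o_\epsilon(1)$, uniformly in $\rho$. So if at most $e^{N\Sigma}$ tuples have all overlaps above $q$, then

$$
\alpha_{\rm e}(m,\delta)\le\frac{\Sigma}{m\log(1/p(s))}.
$$

By (7), which also holds for $m=2$, we may take $\Sigma=\log2+\gamma\log(2^me/\gamma)$. Letting $\delta\to0$ and then $s\to\infty$ gives $1/m$.

For $m=\infty$, note that the mean $\bar w$ of the tuple takes at most $(m+1)^N$ values and has $|\bar w|_2^2\ge qN$. At most $\exp\big(m\sum_iH(\frac{1-\bar w_i}2)\big)$ tuples have a given mean, where $H$ is the binary entropy. The function $x\mapsto H(\frac{1-\sqrt x}2)$ is concave and decreasing, so we may take

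$$
\Sigma=\log(m+1)+mH\Big(\frac{1-\sqrt q}2\Big).
$$

Let $m\to\infty$, use $H(\frac{1-\sqrt q}2)\sim s^2\delta^2\ell/2$ at fixed $s$, and optimize over $s$. ∎

## 4 The Teacher-Student Problem

Propositions 1, 2 and 4 hold for all labelings at once, so they apply to the labels of a teacher. To finish the proof of Theorem 1, only Proposition 3 has to be transferred. By monotonicity we may assume $\alpha_2<\alpha\le1$.

Let $\mathcal N_1$ be the number of solutions. The planted law of $(X,y)$ has density $\mathcal L=2^{P-N}\mathcal N_1$ with respect to the storage law.

At most $2(e/\delta)^{\delta N}$ vectors $w$ have $|w\cdot w^*|>(1-\delta)N$. For any other $w$, the pair $((Gw)_\mu,(Gw^*)_\mu)$ has covariance $\succeq\delta^{-1}\mathrm{Id}$. By (G1), with $\theta=\theta(1/\delta)$, the two labels then agree with probability at most $(1+\theta)^2/2$. Hence

$$
\mathbb E_{\rm st}\mathcal L^2=\mathbb E_{\rm pl}\mathcal L\le2(e/\delta)^{\delta N}+(1+\theta)^{2P}.
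$$

For small $\delta$ and large $N$ this is at most $e^{bN/2}$, with $b$ as in Proposition 3. The Cauchy–Schwarz inequality now gives

$$
\Pr\nolimits_{\rm pl}[\mathcal S_2(1-2d,d)\neq\emptyset]\le\big(e^{-bN}\,\mathbb E_{\rm st}\mathcal L^2\big)^{1/2}\le e^{-bN/4}.
$$

This completes the proof of Theorem 1. ∎

## Appendix A: From a Second Moment to Exact Solutions

Lemmas 1–3 are all proved in two steps. Lemma 4 produces configurations whose fields are close to a target set in Euclidean norm. Lemma 5 then corrects the error on a small reserved block of columns. The parameters $A,\tau,L$ never depend on $N$. The standard concentration tools used below can be found in [18].

**Lemma 4.** *Fix $A\ge1$, $\tau>0$ and an integer $L\ge144A/\tau^2$. Let $\mathcal V$ be a finite set of $N\times r$ matrices with $|V|_{\rm op}^2\le N$. Call $V,V'$ aligned if $|V^{\mathsf T}V'|_{\rm op}>N/L$.*

*Let $K\subseteq\mathbb R^{P\times r}$ be closed. Let $W_V\in[0,e^{AN}]$ be functions of $G$ that vanish unless $GV\in K$. With $V,V'$ uniform on $\mathcal V$, independent of each other and of $G$, suppose that*

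$$
\mathbb EW_V\ge\tfrac12,\qquad\mathbb E[W_VW_{V'};\ V,V'\text{ aligned}]\le\frac1{16L^2}. \tag{12}
$$

*If $N\geq6$, then with probability at least $1-e^{-AN}$ there is a list of at least $L/2$ elements of $\mathcal V$, no two aligned, each with $GV$ within Frobenius distance $\tau\sqrt N/(2\delta)$ of $K$.*

*Proof.* Let $Y_1=\mathbb E[W_V\mid G]$ and $Y_2=\mathbb E[W_VW_{V'};\text{aligned}\mid G]$. Let $E$ be the set of matrices $X$ for which $Y_1^2>L^2Y_2$. Then

$$
\tfrac12\le\mathbb EY_1\le e^{AN}\Pr[E]+L\,\mathbb E\sqrt{Y_2}\le e^{AN}\Pr[E]+\tfrac14,
$$

so $\Pr[E]\ge e^{-AN}/4$.

By Gaussian isoperimetry, the distance from $X$ to a set of measure at least $e^{-a}$ exceeds $\sqrt{2a}+\sqrt{2b}$ with probability at most $e^{-b}$. So, with probability at least $1-e^{-AN}$, some $X'\in E$ has $|X-X'|_{\rm F}\le3\sqrt{AN}$.

For the disorder $X'$, draw $V_1,\dots,V_L$ independently, with probabilities proportional to $W_V$. The expected number of aligned pairs is less than 1. Fix an outcome with none. Then $X'V_j/(\delta\sqrt N)\in K$ for all $j$, and the concatenation $[V_1\cdots V_L]$ has squared operator norm at most $2N$. Hence

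$$
\sum_j\operatorname{dist}(GV_j,K)^2\le\frac{2N\,|X-X'|_{\rm F}^2}{\delta^2N}\le\frac{18AN}{\delta^2}.
$$

At least half of the terms are at most $36AN/(L\delta^2)\le\tau^2N/(4\delta^2)$. ∎

**Lemma 5.** *Let $\tau>0$ be below an absolute constant, let $P\le N$, and let $|J|=\lceil\tau N\rceil$. Then w.h.p., for every $\Delta\in\mathbb R^P$ with $|\Delta|_2\le\tau\sqrt N/(2\delta)$, some $u\in\{\pm1\}^J$ has $|Gu-\Delta|_\infty\le\tau^{1/3}/\delta$.*

*Proof.* Put $n=|J|$ and $b=\log(1/\tau)$, and let $B$ be the submatrix of $X$ with columns in $J$.

*A fractional solution.* Let $\Omega=\{\lambda\in\mathbb R^P:|\lambda|_2=1,\ |\lambda|_1\le\sqrt n/(2b)\}$, and let $g\in\mathbb R^P$ be standard Gaussian. Truncate the coordinates of $g$ at $t=2\sqrt b$. Since $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}=\tau^2$,

$$
\mathbb E\sup_\Omega\lambda\cdot g\le\frac{t\sqrt n}{2b}+\tau\sqrt P\le(b^{-1/2}+\tau^{1/2})\sqrt n .
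$$

Symmetrization and the contraction principle give

$$
\mathbb E\sup_\Omega\big(n\sqrt{2/\pi}-|B^{\mathsf T}\lambda|_1\big)\le2(b^{-1/2}+\tau^{1/2})\,n .
$$

This supremum is $\sqrt n$-Lipschitz in $B$. For small $\tau$, Gaussian concentration shows that w.h.p. $|B^{\mathsf T}\lambda|_1\ge n/2$ on $\Omega$. It follows that

$$
|B^{\mathsf T}\lambda|_1+b\sqrt n\,|\lambda|_1\ge\tfrac n2|\lambda|_2\qquad\text{for all }\lambda\in\mathbb R^P.
$$

The left side is the support function of $B[-1,1]^n+b\sqrt n\,[-1,1]^P$. This convex body therefore contains the Euclidean ball of radius $n/2$. So some $z\in[-1,1]^n$ has $|Bz-\delta\sqrt N\Delta|_\infty\le b\sqrt n$.

*Rounding.* We use the partial coloring theorem of [12], with its tolerance sent to zero by compactness:

> Let $a_\mu\in\mathbb R^j$ and $z\in[-1,1]^j$, and let $t_\mu\geq0$ satisfy $\sum_\mu e^{-t_\mu^2/16}\le j/16$. Then some $z'\in[-1,1]^j$ has at least $j/2$ coordinates equal to $\pm1$ and satisfies $|a_\mu\cdot(z'-z)|\le t_\mu|a_\mu|_2$ for all $\mu$.

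We have $\Pr[\chi^2_j>t]\le2^{j/2}e^{-t/4}$. By a union bound, w.h.p. every row of $B$, restricted to any set of $j\geq1$ columns, has norm at most $4\sqrt{j\log(16N/j)}$.

Apply the theorem repeatedly to the $j$ coordinates that are still fractional, with $t_\mu=4\sqrt{\log(16N/j)}$. Each round at least halves $j$ and changes each entry of $Bz$ by at most $16\sqrt j\log(16N/j)$. The total change is $O(b\sqrt n)$. After division by $\delta\sqrt N$, the final error is $O(b\sqrt\tau/\delta)$, which is at most $\tau^{1/3}/\delta$ for small $\tau$. ∎

## Appendix B: Proof of the Covering Lemma

Take $\tau=\delta^{18}$, $A=1/\delta$, $L=\lceil144A/\tau^2\rceil$ and $\theta=\theta(1/\delta)$. Thus $L$ is polynomial in $1/\delta$, while $\theta$ is exponentially small in $1/\delta$.

Condition (2) forces $|I_i|\ge\beta N$ for large $N$. Reserve $J_i\subset I_i$ of size $\lceil\tau N\rceil$, and put $n_i=|I_i\setminus J_i|$. Let $\mathcal V$ consist of the matrices with columns $v_i\in\{\pm1\}^{I_i\setminus J_i}$. For a fixed target $t$, let

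$$
W_V=(1-\theta)^{-rP}F(GV-t),
$$

and let $K$ be the closure of $\{h:F(h-t)>0\}$. Then $W_V\le e^{AN}$, and $\mathbb EW_V\geq\frac12$ by (G1).

Given $V,V'$, let $S=\{i:|v_i\cdot v_i'|>n_i-\delta N\}$. Different blocks are independent. For $i\notin S$, the rows of $(Gv_i,Gv_i')$ have covariance $\succeq\delta^{-1}\mathrm{Id}$. Integrate out these blocks using (G1), which leaves two factors $F_S$. Bound one by its supremum and integrate the other using (G1). This gives

$$
\mathbb E[W_VW_{V'}\mid V,V']\le\Big(\frac{1+\theta}{1-\theta}\Big)^{2rP}\sup F_S\le e^{9\theta N}\sup F_S,
$$

where $F_\emptyset=\int F\le1$.

A given $S\ne\emptyset$ occurs with probability at most $\prod_{i\in S}2^{1-n_i}(e/\delta)^{\delta N}$. By (2), its contribution to the second moment is at most $e^{-\beta N/2}$, for small $\delta$ and large $N$. By Hoeffding's inequality, the aligned pairs with $S=\emptyset$ contribute at most $4e^{9\theta N-N/(2L^2)}$, which also tends to zero. So (12) holds for large $N$, uniformly in $F$ and $t$.

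Apply Lemma 4 to each $t$ in a $\delta^5$-net of $(\mathbb T^P)^r$ with at most $\lceil\delta^{-5}\rceil^{2N}$ points. The failure probabilities $e^{-N/\delta}$ sum to $o(1)$. Lemma 5, applied on each $J_i$, leaves an error of at most $\delta^5$ per coordinate. The total error is at most $2\delta^5<\delta^4$. ∎

## Appendix C: Dense Clones

We prove Lemma 2. Once $\delta,d,m,\epsilon$ are fixed, we take $\tau\le d/2$ as small as needed, and then $L\geq2m$ as large as needed. Reserve $J\subset I$ of size $\lceil\tau N\rceil$. Put $n=|I\setminus J|$ and $\mathcal V=\{\pm1\}^{I\setminus J}$, and let $h\sim\mathcal N(0,n/(\delta^2N))$.

In both parts we use $W_v=\prod_\mu f_\mu((Gv)_\mu)$, with functions $f_\mu\geq0$ satisfying

$$
\mathbb Ef_\mu(h)=1,\qquad\mathbb E[hf_\mu(h)]=0,\qquad\sum_\mu\operatorname{Var}f_\mu(h)\le n/4. \tag{13}
$$

By (G3), a pair with $v\cdot v'=\rho n$ has $\mathbb EW_vW_{v'}\le e^{n\rho^2/4}$. Each value of $\rho$ has probability at most $e^{-n\rho^2/2}$. The aligned pairs thus contribute at most $(n+1)e^{-n/(4L^2)}$, so (13) implies (12) for large $N$.

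**(a)** The variance of $h$ is at least $1/(3\delta)$. Fix a target $t$. For small $\delta$, each of the two sets $\{\pm h>0,\ \|h-t_\mu\|\le\kappa/3\}$ has probability at least $\kappa/7$.

The normalized indicators of these sets have first moments of opposite signs. Some convex combination $f_\mu\le7/\kappa$ of them therefore satisfies the first two conditions of (13). The third holds because $\alpha=o(\delta)$.

Apply Lemma 4, with $A=\log(7/\kappa)$ and $K=\{h'\in\mathbb R^P:\|h'-t\|\le\kappa/3\}$, to each $t$ in a $\kappa/3$-net with at most $(4/\kappa)^N$ points. The failure probabilities sum to $o(1)$. Correct $m$ of the resulting vectors by Lemma 5, with $\tau^{1/3}/\delta\le\kappa/3$. The total error is at most $\kappa$. The inner products are at most $N/L+|J|\le\epsilon N$ in absolute value.

**(b)** Let $p=\Pr[\|2h\|\le1-2\delta^3]$, and let $f_\mu$ be the indicator of this event divided by $p$. It is an even function. By (G2) and Chebyshev's inequality,

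$$
1-p\le4\delta^3\Pr[\|2h\|\ge\tfrac12]\le64\,\delta n/N .
$$

For small $\delta$ we get $p\geq\frac12$ and $\operatorname{Var}f_\mu=1/p-1\le128\,\delta n/N$, so (13) holds. Apply Lemma 4 with $A=1$ and $K=\{h'\in\mathbb R^P:\|2h'\|\le1-2\delta^3\}$. Then apply Lemma 5 with $2\tau^{1/3}/\delta\le\delta^3$. ∎

## Appendix D: Sparse Clones

We prove Lemma 3. In both parts a configuration picks one column from each of many disjoint buckets of $M$ columns. The buckets and the reserved block $J$ are disjoint subsets of $I_0$. The parameters $\tau$ and $L$ are chosen last, with $\tau^{1/3}/\delta\le\kappa$, with $L\ge2m$, and with $\tau+1/L$ small compared with $\epsilon$.

Each normalized overlap $\rho$ below is an average of $k$ independent centered variables, bounded by 1 in absolute value and of variance at most $v=1/(M-1)$. Bennett's inequality gives

$$
\Pr[|\rho|\ge x]\le2e^{-k\Lambda(x)},\qquad\Lambda(x)=(v+x)\log(1+x/v)-x .
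$$

We have $\Lambda(x)\ge x\log(xM/e)$ on $(0,1]$, and $\Lambda(x)/x^2$ is decreasing. So, for fixed $x_0\in(0,1]$ and $M\geq M_0(x_0,\eta)$,

$$
\Pr[|\rho|\ge x]\le2\exp\big\{-(1-\eta)\,x\min(1,x/x_0)\,k\log M\big\}\qquad(0\le x\le1). \tag{14}
$$

### D.1 Arbitrarily Many Clones

Take $M=\lfloor1/(1-q)\rfloor$ and $k=\big\lfloor\frac{(1-q)N}{4(1-1/M)}\big\rfloor$ buckets. Then $M\geq\lfloor1/\delta\rfloor$ and $kM\le N/3$. If column $\pi(b)$ is picked in bucket $b$, set

$$
V=-2\sum_b\big(\mathbf e_{\pi(b)}-\mathbf 1_b/M\big),
$$

where $\mathbf 1_b$ is the indicator vector of the bucket. The entries of $GV$ have variance $s_N^2=4k(1-1/M)/(\delta^2N)$, which tends to $s^2$.

Let $K=\{\|h\|\le\frac12-3\kappa\}$, $\zeta=1/p_\kappa(s_N)\in(1,3]$ and $W_V=\zeta^P\mathbf 1\{GV\in K\}$. Then $\mathbb EW_V=1$. For small $\delta$ and large $N$, condition (4) gives

$$
P\log\zeta\le(1-3\eta)\,k\log M. \tag{15}
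$$

The correlation $\rho=V\cdot V'/|V|_2^2$ is the average over $b$ of $(\mathbf 1\{\pi(b)=\pi'(b)\}-1/M)/(1-1/M)$. These terms have variance $1/(M-1)$, so (14) applies. With $x=|\rho|$, fact (G3) gives

$$
\mathbb E[W_VW_{V'}\mid V,V']\le(1+x^2(\zeta-1))^P .
$$

The function $(e^t-1)/t^2$ decreases on $(0,\log3]$, which implies $1+x^2(\zeta-1)\le\zeta^x$. Also $\zeta-1\le2\log\zeta$ on $[1,3]$. Together these give

$$
\log(1+x^2(\zeta-1))\le x\min(1,2x)\log\zeta .
$$

Combine this with (15), and with (14) for $x_0=\frac12$. Each of the $k+1$ values of $\rho$ contributes at most $2\exp\{-2\eta\,x\min(1,2x)\,k\log M\}$ to the second moment. Aligned pairs have $x>1/L$, so (12) holds for large $N$.

Lemma 4, with $A=2$, gives vectors $V^1,\dots,V^m$, no two of them aligned. Lemma 5 gives $u^a\in\{\pm1\}^J$ with $\|G(V^a+u^a)\|\le\frac12-2\kappa$.

Let $z^a$ equal $-1$ on the columns picked by $V^a$, equal $u^a$ on $J$, and equal $+1$ on the rest of $I_0$. Then $z^0=z^a-V^a-u^a$ does not depend on $a$, and

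$$
\frac{|z^a-z^b|_2^2}{2N}=1-q+O(1/L+\tau)+o(1).
$$

So (3) holds with $t=Gz^0$. This proves part (a). ∎

### D.2 A Fixed Number of Clones

Take $M=\lfloor1/(m(1-q))\rfloor$ and $k=\lfloor(1-q)N/4\rfloor$. Use $m$ groups of $k$ buckets each, so that $mkM\le N/4$.

A configuration now picks a column and a sign in every bucket. Column $V_a$ of the $N\times m$ matrix $V$ equals twice the chosen sign at the columns picked in group $a$, and zero elsewhere. The rows of $GV$ have law $\mathcal N(0,s_N^2\mathrm{Id}_m)$, where $s_N^2=4k/(\delta^2N)\to s^2$.

Let

$$
B=\{h\in\mathbb R^m:\ \exists t,\ \max_a\|h_a-t\|\le\tfrac12-3\kappa\},\qquad K=B^P,\qquad R=R_{m,\kappa}(s_N).
$$

The set $B$ is closed, even and invariant under permutations of the coordinates. Put $C=5c/s_0^2$. For small $\delta$ and large $N$, the hypotheses give

$$
P\log\frac1R\le(1-3\eta)\,mk\log M,\qquad P\le Ck\log M,\qquad P\ge\frac{c\,\ell}{s_1^2}\,k. \tag{16}
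$$

Fix $x_0=\min\{1,(4\cdot3^mC)^{-1}\}$ and $\omega=\eta x_0/(2C)$. Neither depends on $\delta$.

*The weights.* Given $V$, let $\xi_\mu\in\mathbb R^{mk}$ list the picked entries of row $\mu$ of $X$, multiplied by their signs. It has the standard Gaussian law $\nu_0$.

Given a second configuration $V'$, let $S$ be the set of buckets in which both pick the same column. Let $\sigma\in\{\pm1\}^S$ record the relative signs there. The function

$$
g_{S,\sigma}(\xi_\mu)=R^{-1}\Pr[(GV')_\mu\in B\mid\xi_\mu]
$$

depends on $V'$ only through $(S,\sigma)$, and on $\xi_\mu$ only through its coordinates in $S$. It takes values in $[0,3^m]$ and has mean 1 under $\nu_0$. Define

$$
W_V=R^{-P}\,\mathbf 1\{GV\in K\}\;\mathbf 1\Big\{\prod_\mu g_{S,\sigma}(\xi_\mu)\le M^{(1-2\eta)|S|}\ \text{ for all }(S,\sigma)\text{ with }|S|\ge x_0k\Big\}.
$$

*First moment.* Let $\nu$ be the law of $\xi_\mu$ conditioned on $(GV)_\mu\in B$. Then $\mathbb EW_V$ is the $\nu^{\otimes P}$-probability of the last event in the definition of $W_V$.

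The relative entropy $D(\nu\,|\,\nu_0)$ equals $\log(1/R)$. Order the buckets and write it by the chain rule as $\sum_bD_b$. By convexity, the marginals on any set $S$ satisfy $D(\nu_S\,|\,\nu_{0,S})\le\sum_{b\in S}D_b$.

The law $\nu$ is invariant under permuting the buckets within a group and under permuting the groups. These symmetries act transitively on the buckets. Averaging the last inequality over them gives the Shearer-type bound

$$
D(\nu_S\,|\,\nu_{0,S})\le\frac{|S|}{mk}\log\frac1R .
$$

The Gibbs variational inequality now yields

$$
\mathbb E_\nu\log(g_{S,\sigma}+\omega)\le\frac{|S|}{mk}\log\frac1R+\omega .
$$

The variable $\log(g_{S,\sigma}+\omega)$ lies in an interval independent of $\delta$. By Hoeffding's inequality there is $b_0>0$, independent of $\delta$, such that with probability at least $1-e^{-b_0P}$,

$$
\sum_\mu\log(g_{S,\sigma}(\xi_\mu)+\omega)\le\frac{P|S|}{mk}\log\frac1R+2\omega P\le(1-2\eta)|S|\log M .
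$$

The last step uses (16) and $|S|\ge x_0k$. There are $3^{mk}$ pairs $(S,\sigma)$. By the third inequality of (16), $3^{mk}e^{-b_0P}\to0$ when $\delta$ is small. Hence $\mathbb EW_V\to1$.

*Second moment for $|S|\ge x_0k$.* The weight $W_V$ depends only on $(\xi_\mu)_\mu$. Conditioning on these variables gives, for fixed $V,V'$,

$$
\mathbb E\,W_VW_{V'}\le\mathbb E\Big[W_V\prod_\mu g_{S,\sigma}(\xi_\mu)\Big]\le M^{(1-2\eta)|S|}.
$$

Since $\Pr[|S|=j]\le\binom{mk}jM^{-j}$, these pairs contribute at most $(2^mM^{-2\eta x_0})^k$. For small $\delta$ this tends to zero as $N\to\infty$.

*Second moment for $|S|<x_0k$.* Write $V^{\mathsf T}V'=4k\operatorname{diag}(\rho_a)$ and $x=\max_a|\rho_a|$, so that $x<x_0$. Each $\rho_a$ is an average of $k$ independent centered variables in $\{0,\pm1\}$ with variance $1/M$, so (14) applies.

Drop the truncation and apply (G3) to the even function $\mathbf 1_B/R$. For fixed $V,V'$ this gives

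$$
\mathbb E\,W_VW_{V'}\le\exp(3^mPx^2)\le\exp\Big(\frac{x^2k\log M}{4x_0}\Big).
$$

By (14), each of the at most $k+1$ values of $x$ contributes at most $2m\exp(-x^2k\log M/(2x_0))$. Aligned pairs have $x>1/L$, so their total contribution tends to zero. This verifies (12).

*The frame.* Lemma 4, with $A=2m$, gives $V$ and $\Delta\in\mathbb R^{P\times m}$ such that $GV+\Delta\in K$ and $|\Delta|_{\rm F}\le\tau\sqrt N/(2\delta)$. For each column $\Delta_a$, Lemma 5 gives $u^a\in\{\pm1\}^J$ with $|Gu^a-\Delta_a|_\infty\le\kappa$.

Let $z^0\in\{\pm1\}^{I_0\setminus J}$ equal $-V_a/2$ on the support of each $V_a$, and $+1$ elsewhere. Put $z^a=z^0+V_a+u^a$, which lies in $\{\pm1\}^{I_0}$.

In every row, the $m$ fields $(Gz^a)_\mu$ lie within $\frac12-2\kappa$ of a common point of $\mathbb T$. Any two of the $z^a$ differ in between $2k$ and $2k+|J|$ coordinates. Hence (3) holds, which proves part (b). ∎
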